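# Ridge Regression with Two-Layer Networks Converges to a Ridgelet Spectrum Exactly When the Data Are Asymptotically Flat

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sonoda, Ishikawa and Ikeda proved that ridge regression over a two-layer network with a periodic activation converges to a ridgelet spectrum as the range $A$ of the hidden weights grows. They assumed that the input distribution on $\mathbb R^m$ has a bounded density. We determine how far this assumption can be relaxed. For an arbitrary input distribution and a regularly varying ridge parameter $\beta_A\approx A^{m-s}$, a ridgelet limit exists if and only if the distribution satisfies a Frostman bound, $s$ is an integer, and the blow-ups of the distribution are flat in probability. We compute the limit for rectifiable data and construct a purely unrectifiable distribution that also has one. For Ahlfors regular data of non-integer dimension $s$ we prove a lower bound: for every nonzero target and every $\beta_A=O(A^{m-s})$, the angle between the minimizer and any fixed ridgelet spectrum has upper limit at least a constant independent of the target. All results hold for every admissible activation.

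## 1 INTRODUCTION

Closed-form descriptions of learned parameters are rare. The ridgelet transform (Murata, 1996; Candès, 1998) supplies one. Consider a continuous two-layer network with hidden weights in $[-A,A]^m$, fitted to a target $f$ with ridge parameter $\beta$. If the inputs have a bounded density $p$, then the optimal coefficients satisfy
$$\gamma_A^*=R\Big[\frac{pf}{\beta+p}\Big]+\Delta_A,\qquad \|\Delta_A\|_{L^2}\to0\quad(A\to\infty),\tag{1}$$
where $R$ is the ridgelet transform on the torus (Sonoda et al., 2021, Theorem 3.3).

The density assumption excludes data on manifolds and fractals. One might expect that data of dimension $s$ only require a new normalization, $\beta_A=\beta A^{m-s}$. Indeed, the proof of (1) rests on a Plancherel formula, and Plancherel-type estimates hold in fractional dimensions (Strichartz, 1990).

This expectation is correct for manifolds and false for fractals. Ridge regression inverts a Gram operator, so it needs strong convergence of that operator, whereas a Plancherel formula gives weak convergence. We show that strong convergence forces the data to look like a plane at small scales.

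In detail, this study

- characterizes the input distributions for which a formula of type (1) holds (Theorem 3.3);
- proves a uniform lower bound on the residual in every non-integer dimension, which no rescaling removes (Theorem 3.4);
- computes the limit for rectifiable data, where the shrinkage depends on the tangent plane (Corollary 4.1); and
- shows by example that the characterization cannot be strengthened to rectifiability (Proposition 4.2).

Section 2 sets up the problem, Section 3 states the main results, and Section 4 gives examples. Sections 5 and 6 discuss earlier work and limitations. The appendices contain the proofs of the two theorems.

**Notations.** We write $\mathbb T=\mathbb R/T\mathbb Z$, and $\mu_A$ for Lebesgue measure on $[-A,A]^m\times\mathbb T$. The input distribution $P$ is any Borel probability measure on $\mathbb R^m$. Norms without a subscript are taken in $L^2(P)$, or are operator norms on it. The Fourier transform is $\hat u(\xi)=\int u(x)e^{-2\pi i x\cdot\xi}dx$. The ball $B(x,r)$ is open, and $B_r=B(0,r)$. An *$s$-plane* is an $s$-dimensional linear subspace $V$, and $H_V$ is its Lebesgue measure, with $H_{\{0\}}=\delta_0$.

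## 2 RIDGELET TRANSFORM OF A MEASURE

### 2.1 Integral Representation

The following condition of Sonoda et al. (2021) is in force throughout.

**Assumption 2.1 (Admissibility).** The activation $\sigma:\mathbb T\to\mathbb R$ is bounded and measurable. Its Fourier coefficients satisfy $\hat\sigma(0)=0$ and $T^{m+1}\sum_{n\ne0}|\hat\sigma(n)|^2|n|^{-m}=1$.

For $\gamma\in L^2(\mu_A)$ and $g\in L^2(P)$, define the network and the ridgelet spectrum by
$$S_A[\gamma](x)=\int\gamma(a,b)\sigma(a\cdot x-b)\,d\mu_A(a,b),\qquad R_P[g](a,b)=\int g(x)\sigma(a\cdot x-b)\,dP(x).$$
If $P$ has density $p$, then $R_P[g]=R[pg]$. In general, $S_A^*g$ is the restriction of $R_P[g]$ to $[-A,A]^m\times\mathbb T$.

By Parseval's identity in $b$, the Gram operator $K_A=S_AS_A^*$ has the kernel
$$A^m\sum_{n\ge1}w_n\,k(nA(x-y)),\qquad w_n=2T|\hat\sigma(n)|^2,\qquad k(x)=\int_{[-1,1]^m}e^{2\pi i a\cdot x/T}da.$$
Here $\sum w_n<\infty$. Equivalently,
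$$\langle K_Ah,h\rangle=\sum_{n\ge1}w_n\Big(\frac Tn\Big)^m\int_{|\xi|_\infty\le nA/T}|\widehat{hP}|^2d\xi\ \ge\int_{|\xi|_\infty\le A/T}|\widehat{hP}|^2d\xi.\tag{2}$$
In particular, $K_A$ increases with $A$.

### 2.2 Square Loss Minimization

Given $f\in L^2(P)$ and $\beta_A>0$, let $\gamma_A^*$ minimize
$$\|f-S_A[\gamma]\|^2+\beta_A\|\gamma\|_{L^2(\mu_A)}^2.$$
Put $M_A=K_A/\beta_A$ and $r_A=(1+M_A)^{-1}f$. The normal equation gives
$$\gamma_A^*=\beta_A^{-1}R_P[r_A],\qquad S_A[\gamma_A^*]=f-r_A=M_Ar_A.\tag{3}$$
Hence, for every $g\in L^2(P)$,
$$\beta_A\big\|\gamma_A^*-\beta_A^{-1}R_P[g]\big\|_{L^2(\mu_A)}^2=\|M_A^{1/2}(r_A-g)\|^2.\tag{4}$$
Since $\|r_A\|\le\|f\|$, every pointwise limit of $\beta_A\gamma_A^*$ along a sequence has the form $R_P[g]$. These spectra are therefore the natural candidates for a limit.

### 2.3 Admissibility Constant of a Plane

For an $s$-plane $V$, define
$$\kappa(V)=T^s\Big(\sum_{n\ge1}w_nn^{-s}\Big)\operatorname{vol}_{m-s}\big([-1,1]^m\cap V^\perp\big).$$
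This is a positive continuous function of $V$. Assumption 2.1 says that $\kappa(\mathbb R^m)=1$.

## 3 MAIN RESULTS

**Main Claim (Theorems 3.3 and 3.4).** Formula (1) extends to singular data exactly when the data are asymptotically flat of an integer dimension. On regular fractals of non-integer dimension, the residual is comparable to the minimizer itself along a sequence $A\to\infty$.

### 3.1 Ridgelet Limits and Flatness

A schedule $\beta_A>0$ has *exponent* $s\in\mathbb R$ if $\beta_{\lambda A}/\beta_A\to\lambda^{m-s}$ locally uniformly in $\lambda>0$. Examples are $\beta A^{m-s}$ and its multiples by powers of $\log A$. An *intensity* is a bounded measurable function $q$ that is positive $P$-a.e.

**Definition 3.1 (Ridgelet limit).** The pair $(P,\beta_A)$ has a *ridgelet limit* with intensity $q$ if, for every $f\in L^2(P)$,
$$\gamma_A^*=\frac1{\beta_A}R_P\Big[\frac f{1+q}\Big]+\Delta_A,\qquad \beta_A\|\Delta_A\|_{L^2(\mu_A)}^2\to0,$$
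and $S_A[\gamma_A^*]\to qf/(1+q)$ in $L^2(P)$.

By (3), we then have $\beta_A\|\gamma_A^*\|^2_{L^2(\mu_A)}\to\int qf^2(1+q)^{-2}dP$. Thus $\Delta_A$ is of lower order whenever $f\neq0$. Formula (1) is the case $\beta_A=\beta$, $q=p/\beta$.

Define the *blow-up* of $P$ at $x$ by
$$\nu_{A,x}(E)=\frac{A^m}{\beta_A}\,P(x+E/A).$$
The *Frostman bound* is the condition
$$\nu_{A,x}(B_1)\le C_0\quad\text{for some }C_0,\text{ all }x,\text{ and all large }A.\tag{F}$$
For a constant schedule, (F) says that $P$ has a bounded density. Fix a metric $\mathsf d$ for vague convergence of Radon measures.

**Definition 3.2 (Flatness).** Let $s\in\{0,\dots,m\}$. We call $P$ *flat in probability* with intensity $q$ if, as a function of $x\sim P$,
$$\min_{V\ s\text{-plane}}\mathsf d\Big(\nu_{A,x},\ \frac{q(x)}{\kappa(V)}H_V\Big)\longrightarrow0\quad\text{in probability}.$$
The minimizing plane may depend on both $x$ and $A$.

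### 3.2 Characterization of Ridgelet Limits

**Theorem 3.3.** Let $P$ be any Borel probability measure on $\mathbb R^m$, and let $\beta_A$ have exponent $s\in\mathbb R$. The following are equivalent.

(a) The pair $(P,\beta_A)$ has a ridgelet limit.

(b) Condition (F) holds, and for some $f\in L^2(P)$ the networks $S_A[\gamma_A^*]$ converge in $L^2(P)$ to a function that is nonzero $P$-a.e.

(c) Condition (F) holds, $s\in\{0,1,\dots,m\}$, and $P$ is flat in probability.

The intensities in (a) and (c) coincide.

Condition (b) involves one target and does not prescribe the form of the limit. So under (F), convergence for a single target already forces an integer dimension and convergence for all targets.

### 3.3 Lower Bound in Non-integer Dimensions

We call $P$ *Ahlfors $s$-regular* with constant $C_1$ if
$$C_1^{-1}r^s\le P(B(x,r))\le C_1r^s\qquad(x\in\operatorname{supp}P,\ 0<r\le1).$$
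The middle-thirds Cantor measure and the natural measure on the Sierpiński gasket are examples.

**Theorem 3.4.** Let $P$ be Ahlfors $s$-regular with $s\in(0,m)\setminus\mathbb Z$. Let $0<\beta_A\le\bar\beta A^{m-s}$ be an arbitrary schedule. There is $c>0$, depending only on $m,s,C_1,\bar\beta$ and $\sigma$, such that for all $f,g\in L^2(P)$ with $f\ne0$,
$$\limsup_{A\to\infty}\ \min_{\theta\in\mathbb R}\ \frac{\|\gamma_A^*-\theta R_P[g]\|_{L^2(\mu_A)}}{\|\gamma_A^*\|_{L^2(\mu_A)}}\ \ge\ c.$$

The schedule need not vary regularly and may be arbitrarily small. The upper restriction only excludes schedules that fail to learn. Indeed, $\|K_A\|=O(A^{m-s})$ by Lemma A.2, so if $\beta_A/A^{m-s}$ is unbounded, the networks tend to zero along a sequence.

*Outline of the proofs.* After averaging over nearby values of $A$, the operator $M_A$ acts asymptotically as multiplication by a local density of $P$. If ridge regression converges, this density stabilizes across scales. A limit of blow-ups at a random point is then a random measure whose kernel potentials are constant on its support, and it obeys a mass transport identity. Theorem B.1 shows that such a measure is flat. A compactness argument turns the same obstruction into Theorem 3.4.

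## 4 EXAMPLES

### 4.1 Rectifiable Data

**Corollary 4.1.** Let $s\in\{1,\dots,m\}$. Let $P=p\,\mathcal H^s|_E$, where $\mathcal H^s$ is Hausdorff measure and $E$ is countably $s$-rectifiable with approximate tangent planes $V_x$. Suppose that $P(B(x,r))\le Cr^s$ for all $x,r$, and let $\beta_A=\beta A^{m-s}$. Then, for every $f\in L^2(P)$,
$$\gamma_A^*=A^{s-m}R_P\Big[\frac f{\beta+\kappa(V_x)p}\Big]+o\big(A^{(s-m)/2}\big)\quad\text{in }L^2(\mu_A),$$
and $S_A[\gamma_A^*]\to\kappa(V_x)pf/(\beta+\kappa(V_x)p)$ in $L^2(P)$.

*Proof.* For $P$-a.e. $x$, the measures $A^sP(x+\cdot/A)$ converge vaguely to $p(x)H_{V_x}$ (Ambrosio et al., 2000, Theorem 2.83). The growth bound makes $p$ bounded. Apply Theorem 3.3 with $q=\kappa(V_x)p/\beta$. ∎

The case $s=m$ is (1). For $0<s<m$, the shrinkage depends on the orientation of the data. For example, let $P$ be uniform on the unit circle in $\mathbb R^2$, and let $f=1$. Since $\operatorname{vol}_1([-1,1]^2\cap\mathbb Rx)=2/|x|_\infty$, the networks converge to the nonconstant function
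$$\frac1{1+\beta'|x|_\infty},\qquad \beta'=\frac{\pi\beta}{T\sum_n w_n/n}.$$

### 4.2 Unrectifiable Data

**Proposition 4.2.** There is a distribution $P$ on $\mathbb R^2$ that gives zero mass to every $C^1$ curve and has a ridgelet limit for $\beta_A=A$.

*Proof.* List the dyadic subintervals $I_1,I_2,\dots$ of $[0,1)$ in order of nonincreasing length. Put $\delta_j=2^{-j^2}$ and
$$F(t)=\sum_{j\ge1}\delta_j\,1_{I_j}(t)\,\big(\lfloor t/\delta_j\rfloor\bmod2\big).$$
Let $P$ be the law of $(t,F(t))$ for uniform $t\in[0,1)$. Then $P(B(x,r))\le2r$, so (F) holds.

Given $r=1/A$, choose $j$ with $\sqrt{\delta_j\delta_{j+1}}<r\le\sqrt{\delta_{j-1}\delta_j}$, and fix $K$. The terms of index below $j$ are constant on the cells of the grid $\delta_{j-1}\mathbb Z$, and $r=o(\delta_{j-1})$. The $j$th term vanishes off $I_j$, whose length tends to zero. The remaining terms sum to $o(r)$. So, with probability tending to one, $F$ oscillates by $o(r)$ on $[t-Kr,t+Kr]$. Hence $\nu_{A,x}$ converges in probability to length measure on the horizontal axis, and Theorem 3.3 applies.

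By the Borel–Cantelli lemma, almost every $t$ has distance at least $j\delta_j$ from $\delta_{j-1}\mathbb Z$ for all large $j$. It also lies in infinitely many $I_j$. For these $j$, the blow-ups with $A=1/\delta_j$ accumulate at length measure on unit dashes that alternate between two parallel lines. If $P$ charged a $C^1$ curve, then, since $P\ll\mathcal H^1$, the blow-ups at $P$-almost every point of that curve would converge to a measure on its tangent line. This is a contradiction. ∎

## 5 RELATED WORKS

The closest result is (1). Later work describes the null space and minimum-norm solutions for targets in $L^2(\mathbb R^m)$ (Sonoda et al., 2026), and derives ridgelet transforms for other architectures (Sonoda et al., 2024). We know of no earlier converse to (1), and no lower bound on its residual for singular data.

**Fourier Asymptotics of Measures.** Agmon and Hörmander (1976) computed the asymptotic Fourier energy of densities on submanifolds. Their formula integrates the cutoff over the normal space, which is the origin of $\kappa(V)$. It gives the weak convergence of $M_A$ in that case. Strichartz (1990) proved that a Frostman bound controls the Fourier energy, and Molter and Zuberman (2008) treated general gauges. Lemma A.2(i) is a version of their estimate. For some self-similar measures of non-integer dimension, the normalized Fourier energy converges (Lau and Wang, 1993). Such convergence therefore does not detect the obstruction in Theorem 3.4.

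**Density Theorems.** If $r^{-s}P(B(x,r))$ has a positive finite limit almost everywhere, then $s$ is an integer (Marstrand, 1964) and $P$ is rectifiable (Preiss, 1987); see also Pigati (2026). These theorems do not apply here. Our kernel is not radial, may change sign, and decays slowly. Moreover, our densities converge only in probability, and Proposition 4.2 shows that rectifiability can fail.

The proof of Theorem B.1 borrows several ideas. The use of analyticity comes from Kirchheim and Preiss (2002). Blowing down and confining the support to a quadric come from Preiss (1987) and Kowalski and Preiss (1987). The mass transport property of random blow-ups is the Palm property of Mörters and Preiss (1998). Steps 1 and 2 are in the spirit of Furstenberg's (1976) proof of the Borel density theorem.

**Learning in Low Intrinsic Dimension.** Risk bounds for kernel methods adapt to box-counting dimensions, including fractional ones (Hamm and Steinwart, 2021). Theorem 3.4 is consistent with those bounds, since it concerns the shape of the learned parameters.

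## 6 CONCLUSION

The bounded density in (1) can be replaced by a Frostman bound together with flatness in probability. For regularly varying schedules, this is the exact limit of the formula's validity. On Ahlfors regular data of non-integer dimension, no schedule of order at most $A^{m-s}$ and no normalization recovers a ridgelet spectrum $R_P[g]$.

Our results concern the population minimizer with uniformly distributed hidden parameters. The constant in Theorem 3.4 comes from compactness and is not explicit. We have not classified ridgelet limits for schedules that do not vary regularly.

## A CHEAT SHEET FOR KERNELS AND BLOW-UPS

### A.1 Measures and Kernels

For a kernel $u$ and a measure $\nu$, write
$$u_t(x)=t^su(tx),\qquad \nu^t(E)=t^s\nu(E/t),\qquad(\nu-y)(E)=\nu(E+y).$$
Then $u_{\lambda t}*\nu(x/t)=u_\lambda*\nu^t(x)$.

Let $\mathcal M$ be the set of measures with $\nu(B(x,1))\le C_0$ for all $x$. Let $\mathcal M_s$ be the set of measures with $\nu(B(x,r))\le C_0r^s$ for all $x,r$. Both sets are vaguely compact and translation invariant, and $\mathcal M_s$ is invariant under $\nu\mapsto\nu^t$. Unless $0\le s\le m$, we have $\mathcal M_s=\{0\}$.

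Let $\mathcal W$ be the space of continuous functions with
$$\|u\|_{\mathcal W}=\int\sup_{|h|\le1}|u(x+h)|\,dx<\infty.$$
We use the following elementary facts.

- For $\nu\in\mathcal M$, we have $|u|*\nu\le C\|u\|_{\mathcal W}$.
- Compactly supported functions are dense in $\mathcal W$. Hence translation is continuous in $\mathcal W$, the map $(\nu,x)\mapsto u*\nu(x)$ is continuous, and $\int_{|y|>K}|u|\,d\nu\to0$ uniformly on $\mathcal M$ as $K\to\infty$.
- For $n\ge1$, we have $\|u(n\,\cdot)\|_{\mathcal W}\le C\|u\|_{\mathcal W}$, by covering a ball of radius $n$ with unit balls.
- If $u\in L^1$ and $\hat u$ has compact support, then $u=u*\zeta$ for a Schwartz function $\zeta$. So $u$ and all its derivatives lie in $\mathcal W$.

We also use two theorems of Wiener (see Reiter and Stegeman, 2000).

- *Tauberian theorem.* If $H$ is bounded, $\mu$ is a finite measure and $\mu*H=0$, then $\operatorname{supp}\hat H\subset\{\hat\mu=0\}$.
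- *Division lemma.* If $u,v\in L^1$, $\operatorname{supp}\hat v$ is compact, and $\hat u$ has no zero on it, then $v=\eta*u$ for some $\eta\in L^1$.

### A.2 Smoothing in the Weight Range

The kernel $k$ is not integrable, so we average it. Take $\chi\in C_c^\infty(0,\infty)$ with $\chi\ge0$ and $\int\chi=1$. Put
$$\varphi=\int\chi(\lambda)k_\lambda\,d\lambda,\qquad\psi=\sum_{n\ge1}w_n\varphi(n\,\cdot),\qquad M_A^\chi=\frac1{\beta_A}\int\chi(\lambda)\lambda^{s-m}K_{\lambda A}\,d\lambda.$$
Then
$$M_A^\chi h(x)=\int\psi(y)\,h(x+y/A)\,d\nu_{A,x}(y).\tag{5}$$
Define the *local density* $D_A(x)=\psi*\nu_{A,x}(0)$.

**Lemma A.1.** The function $\varphi$ and all its derivatives lie in $\mathcal W$, and $\psi\in\mathcal W$. The transform $\hat\varphi$ is nonnegative, compactly supported, and positive near $0$. If $s\in\{0,\dots,m\}$, then $\psi*H_V(0)=\kappa(V)$ for every $s$-plane $V$.

*Proof.* We have
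$$\hat\varphi(\xi)=T^m\int\chi(\lambda)\lambda^{s-m}1\{|\xi|_\infty\le\lambda/T\}\,d\lambda.$$
For the first two assertions it remains to show that $\varphi\in L^1$. With $\omega=2\pi/T$, we have $k(x)=\prod_i2\sin(\omega x_i)/(\omega x_i)$. Consider the region where $\{i:|x_i|>1\}$ is a given nonempty set $J$. Expand the sines with $i\in J$ into exponentials, and integrate by parts once in $\lambda$. This gives
$$|\varphi(x)|\le C\prod_{i\in J}|x_i|^{-1}\sum_{\pm}\Big(1+\Big|\sum_{i\in J}\pm x_i\Big|\Big)^{-1}.$$
The function $|z|^{-1}1_{|z|>1}$ lies in every $L^p(\mathbb R)$ with $p>1$. By Young's inequality, its $|J|$-fold convolution lies in $L^2$. So does $(1+|z|)^{-1}$, and the bound is integrable over the region.

The Fourier slice formula gives
$$\varphi*H_V(x)=\int_{V^\perp}\hat\varphi(\xi)\cos(2\pi\xi\cdot x)\,d\xi.\tag{6}$$
At $x=0$ this equals $T^s\operatorname{vol}_{m-s}([-1,1]^m\cap V^\perp)$. Summing over $n$ proves the last assertion. ∎

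### A.3 Blow-ups

In this subsection, $\beta_A$ has exponent $s$.

**Lemma A.2.** (i) Condition (F) holds if and only if $\limsup_A\|M_A\|<\infty$.

(ii) Under (F), for $u\in\mathcal W$ and $h\in L^2(P)$,
$$\iint|u(y)|\,|h(x+y/A)-h(x)|^2\,d\nu_{A,x}(y)\,dP(x)\to0.\tag{7}$$
The left side is at most $C\|u\|_{\mathcal W}\|h\|^2$. Moreover, $D_A$ is uniformly bounded and $\|M_A^\chi h-D_Ah\|\to0$.

*Proof.* (i) Under (F), we have $\nu_{A,x}\in\mathcal M$. By (5) and Schur's test, $M_A^\chi$ is uniformly bounded. If $\chi$ is supported in $(1,2)$, monotonicity of $K_A$ gives $M_A\le CM_A^\chi$.

Conversely, let $h$ be the indicator of $B=B(x,\delta/A)$, with $\delta=\delta(m,T)$ small. Then $|\widehat{hP}|\ge P(B)/2$ on the cube $|\xi|_\infty\le A/T$. By (2), $A^mP(B)\le C\|K_A\|$. Covering $B(x,1/A)$ by such balls gives (F).

(ii) The bound follows from Fubini's theorem. The limit (7) holds for bounded uniformly continuous $h$, and hence for all $h$ by density. The last assertion follows from (5), (7) and the Cauchy–Schwarz inequality. ∎

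A random element $\nu$ of $\mathcal M$ is *unimodular* if, for all Borel $G\ge0$,
$$\mathbb E\int G(\nu,y)\,d\nu(y)=\mathbb E\int G(\nu-y,-y)\,d\nu(y).\tag{8}$$
It suffices to check (8) for continuous $G$ with bounded support in $y$. Thus unimodularity passes to limits in law.

By (8), any almost sure property of $\nu$ is almost surely shared by $\nu-y$ for $\nu$-a.e. $y$. Taking $G=1\{0\notin\operatorname{supp}\nu\}$ shows that $0\in\operatorname{supp}\nu$ almost surely on $\{\nu\ne0\}$.

**Lemma A.3.** Assume (F), let $\|g\|=1$, and draw $x$ from $g^2P$. Every limit in law of $\nu_{A,x}$ along a sequence $A\to\infty$ is a unimodular element of $\mathcal M_s$.

*Proof.* By (F), $\nu_{A,x}(B(y,r))\le C_0r^m\beta_{A/r}/\beta_A\to C_0r^s$. If $y=A(x'-x)$, then $\nu_{A,x}-y=\nu_{A,x'}$. So the two sides of (8) for $\nu_{A,x}$ are the integrals of
$$\frac{A^m}{\beta_A}\,G\big(\nu_{A,x},A(x'-x)\big)\,dP(x)\,dP(x')$$
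against $g(x)^2$ and $g(x')^2$, respectively. For continuous $G$ with bounded support in $y$, their difference tends to zero by (7). ∎

### A.4 Band-Limited Potentials

Write $W_t=\psi_t*\nu$ for $\nu\in\mathcal M$. For the rest of this subsection, let $0<s\le m$ and $\nu\in\mathcal M_s$.

With $\alpha_n=w_nn^{-s}$, we have $\psi_t=\sum\alpha_n\varphi_{nt}$. If $\sigma$ has infinitely many harmonics, then $W_t$ need not be analytic. We therefore reflect the scales:
$$\vartheta=\sum_{n\ge1}\alpha_n\varphi_{1/n},\qquad U_t=U_t[\nu]=\vartheta_t*\nu.$$
The kernel $\vartheta$ is bounded, even and positive definite, and its spectrum is compact.

**Lemma A.4.** If $W_t(x)=W_t(x')$ for all $t>0$, then $U_t(x)=U_t(x')$ for all $t>0$. If $W_t(x)=c$ for all $t>0$, then $U_t(x)=c$ for all $t>0$.

*Proof.* Let $H(\tau)$ be $\varphi_{e^\tau}*\nu(x)$ minus either $\varphi_{e^\tau}*\nu(x')$ or $c/\sum\alpha_n$. This function is bounded and continuous, and $\sum\alpha_nH(\tau+\log n)=0$. We must show that $\sum\alpha_nH(\tau-\log n)=0$.

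The series $\sum w_nn^{-z}$ is holomorphic on $\operatorname{Re}z>0$ and is not identically zero. So $Z=\{\xi\in\mathbb R:\sum\alpha_nn^{i\xi}=0\}$ is locally finite.

Let $\zeta$ be a Schwartz function with compactly supported transform. By the Tauberian theorem, the bounded function $H*\zeta$ is a finite combination of exponentials $e^{i\xi\tau}$ with $\xi\in Z$. Complex conjugation gives $\sum\alpha_nn^{-i\xi}=0$ on $Z$. The claim therefore holds for $H*\zeta$. Let $\zeta$ run through an approximate identity. ∎

The following properties are obtained term by term from Section A.1, since $\sum\alpha_n<\infty$.

**(U1)** We have $|\nabla^jU_t|\le C_jt^j$. The function $U_t$ is real analytic, because it is bounded and has compact spectrum.

**(U2)** We have $U_{\lambda t}[\nu](x/t)=U_\lambda[\nu^t](x)$. If $\nu_i\to\nu$ in $\mathcal M_s$, then $U_t[\nu_i]\to U_t[\nu]$ locally uniformly, with all derivatives.

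**(U3)** As $K\to\infty$, the integral $\int_{|x-y|>K/t}|\vartheta_t(x-y)|\,d\nu(y)$ tends to zero uniformly in $\nu,x,t$. Hence, if $U_t(x)\ge c>0$ for all $t$, then $\nu(B(x,r))\ge c'r^s$ for all $r$. Here $c'>0$ does not depend on $x$ or $\nu$.

**(U4)** Let $V$ be an $s$-plane. Then $\vartheta$ and its first derivatives are integrable on $V$. By (6), the function $\Phi_V=\vartheta*H_V$ satisfies $\Phi_V\le\Phi_V(0)=\kappa(V)$. Also, $-\nabla^2\Phi_V(0)$ is positive semidefinite, with null space exactly $V$.

**(U5)** Suppose that $\nu\ne0$ is carried by an $s$-plane $V$, and that $U_t=c$ on $\operatorname{supp}\nu$ for all $t$. Then $\nu=c\,\kappa(V)^{-1}H_V$.

To prove (U5), note that $\nu$ has a bounded density on $V$. Its support thus has positive $H_V$-measure, and analyticity gives $U_t=c$ on all of $V$. As $t\to\infty$, $U_t|_V$ converges in $L^1_{\rm loc}$ to $\kappa(V)$ times the density.

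## B RIGIDITY OF UNIMODULAR MEASURES

**Theorem B.1.** Let $0<s\le m$, and let $\nu\in\mathcal M_s$ be unimodular and almost surely nonzero. Suppose that, almost surely, each $U_t$ takes a constant value $c_t$ on $\operatorname{supp}\nu$, and $\inf_tc_t>0$. Then $s$ is an integer. If moreover $c_t=c$ does not depend on $t$, then almost surely $\nu=c\,\kappa(V)^{-1}H_V$ for some $s$-plane $V$.

The numbers $c_t$ and the plane $V$ may be random.

*Proof.* **Step 1: a canonical affine subspace.** Let $I$ be the ideal of real polynomials that vanish on $\operatorname{supp}\nu$. Let $I_j$ consist of its elements of degree at most $j$. Choose the least $j$ for which $I_j$ generates $I$, and a basis $p_1,\dots,p_l$ of $I_j$. Define the polynomial map
$$\Psi(y)=p_1(\cdot+y)\wedge\dots\wedge p_l(\cdot+y).$$
It takes values in an exterior power of the polynomials of degree at most $j$, on which we fix a Euclidean norm. If $I=0$, put $\Psi=1$.

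Start with $L=\mathbb R^m$. If $\Psi|_L$ has degree $e\ge1$, its $(e-1)$st derivative along $L$ is a nonconstant affine map on $L$. Replace $L$ by the set where the norm of this map is least, which is a proper affine subspace. Repeat until $\Psi|_L$ is constant. Let $V$ be the direction of the final $L$, and let $d=\dim V$.

Changing the basis multiplies $\Psi$ by a scalar, and translating $\nu$ translates its argument. Therefore $L(\nu-y)=L(\nu)-y$. The construction is Borel, because $I_j$ is the null space of the form $\int p^2e^{-|x|^2}d\nu$.

Since $\Psi$ is constant on $L$, translations by $V$ preserve $I_j$, and hence $I$. As $0\in\operatorname{supp}\nu$, we obtain
$$\text{every polynomial that vanishes on }\operatorname{supp}\nu\text{ vanishes on }V.\tag{9}$$

**Step 2: $d\ge s$.** Let $L_r$ be the $r$-neighborhood of $L$. For each integer $j$ and each $R\ge1$, identity (8) gives
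$$\mathbb E\big[1\{d=j,\ 0\in L_r\}\,\nu(B_R)\big]=\mathbb E\big[1\{d=j\}\,\nu(B_R\cap L_r)\big]\le C_rR^j.$$
By (U3), $\liminf_{R\to\infty}R^{-s}\nu(B_R)>0$ almost surely. If $j<s$, Fatou's lemma gives $\Pr(d=j,\ 0\in L_r)=0$ for every $r$.

**Step 3: $d\le s$.** Fix a realization $\nu$, a vector $v\in V$, and $j\ge1$. By (9), the functional $p\mapsto\partial_v^jp(0)$ vanishes on $I_j$. On polynomials of degree at most $j$, it is therefore a finite linear combination of evaluations at points of $\operatorname{supp}\nu$.

Apply it to the degree $j$ Taylor polynomial of $U_t-c_t$ at $0$. By (U1), this polynomial is $O(t^{j+1})$ at each of those points. Hence
$$\partial_v^jU_t(0)=O(t^{j+1})\qquad(t\to0).$$

Let $\nu'$ be a limit of $\nu^{t_i}$ with $t_i\to0$. By (U2), all derivatives of $U_\lambda[\nu']$ along $V$ vanish at $0$. Analyticity now gives
$$U_\lambda[\nu']=\lim_ic_{\lambda t_i}\ge\inf_tc_t\quad\text{on }V,\text{ for every }\lambda>0.\tag{10}$$
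By (U3), $\nu'(B(v,r))\ge c'r^s$ for all $v\in V$. The ball $B_1$ contains at least a constant times $r^{-d}$ disjoint such balls when $r$ is small. Thus $d\le s$.

We have proved that $s=d$ is an integer. From now on, assume $c_t=c$.

**Step 4: flatness at infinity.** By (8),
$$\mathbb E\big[1\{0\in L_r\}\,\nu(B_R\setminus L_{\sqrt R})\big]=\mathbb E\big[1\{0\notin L_{\sqrt R}\}\,\nu(B_R\cap L_r)\big]\le C_rR^s\Pr(0\notin L_{\sqrt R}).$$
Hence $R^{-s}\nu(B_R\setminus L_{\sqrt R})\to0$ in probability. Choose a deterministic sequence $t_i\to0$ such that this convergence is almost sure along $R=K/t_i$, for every integer $K\geq1$.

Every limit point of $\nu^{t_i}$ is then carried by $V$. By (10) and (U5),
$$\nu^{t_i}\to c\,\kappa(V)^{-1}H_V\quad\text{almost surely}.\tag{11}$$

**Step 5: the support lies on a cylinder.** Put
$$Q(x)=-\frac c{2\kappa(V)}\nabla^2\Phi_V(0)[x,x].$$
This nonnegative quadratic form vanishes exactly on $V$. By (11), (U1) and (U2), for each fixed $x$,
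$$t_i^{-2}\big(U_{t_i}(x)-c\big)=t_i^{-2}\,\nabla U_{t_i}(0)\cdot x-Q(x)+o(1).$$
The left side vanishes on $\operatorname{supp}\nu$. So the linear term converges on $Y=\operatorname{span}(\operatorname{supp}\nu)$ to a linear function $\ell$, and $\ell=Q$ on $\operatorname{supp}\nu$.

By (9), we have $V\subset Y$ and $\ell|_V=0$. Completing the square gives $x_0\in Y$ and $\rho=Q(x_0)\ge0$ such that
$$t_i^{-2}\big(U_{t_i}(x)-c\big)\to\rho-Q(x-x_0)\qquad(x\in Y).\tag{12}$$
In particular, $Q(x-x_0)=\rho$ on $\operatorname{supp}\nu$.

The axis $x_0+V$ is exactly the set of points $z$ in the affine hull of $\operatorname{supp}\nu$ for which $Q(x-z)$ is constant on $\operatorname{supp}\nu$. It therefore moves with $\nu$ under translations, and $\rho$ is translation invariant. We now redefine $L=x_0+V$. The support lies within a bounded distance of $L$. It remains to prove that $\rho=0$.

**Step 6: a uniform bound on the axis.** Fix a realization, and allow constants to depend on it. We show that
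$$|U_t(v)-c|\le Ct^2\qquad(v\in L,\ 0<t\le1).\tag{13}$$

First, $\operatorname{dist}(v,\operatorname{supp}\nu)$ is bounded on $L$. Otherwise, take $v_i\in L$ at distances $r_i\to\infty$, with nearest points $x_i\in\operatorname{supp}\nu$. Let $\nu'$ be a limit point of $(\nu-x_i)^{1/r_i}$. It is carried by $V$ and vanishes on a unit ball centered in $V$. By (U2), $U_t[\nu']=c$ at $0$ and on $\operatorname{supp}\nu'$. This contradicts (U5). Together with (U1), the bounded distance gives $|U_t-c|\le Ct$ on $L$.

Next, let $\tilde\nu$ be the orthogonal projection of $\nu$ onto $L$, and put $\tilde U_t=\vartheta_t*\tilde\nu$. Projection moves the mass by a bounded distance. The mean value theorem and Lemma A.1 give, uniformly on $\mathbb R^m$ and for $t\le1$,
$$|\tilde U_t-U_t|\le Ct,\qquad|\nabla\tilde U_t-\nabla U_t|\le Ct^2.$$

The Fourier transform of $\vartheta|_V$ is positive near $0$, and that of $(\partial_j\vartheta)|_V$ has compact support. For large $\Lambda$, the division lemma provides $\eta^j\in L^1(V)$ with
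$$(\partial_j\vartheta)|_V=\eta^j*\vartheta_\Lambda|_V\qquad(j=1,\dots,m).$$
Since $\partial_j\vartheta$ is odd, $\int_V\eta^j=0$. Thus, on $L$ and for $t\le1/\Lambda$,
$$\partial_j\tilde U_t=t\,\eta^j_t*\big(\tilde U_{\Lambda t}-c\big)=O(t^2),$$
where the convolution is along $V$.

Hence $\nabla U_t=O(t^2)$ on $L$. Expand $U_t$ from $v\in L$ to a nearest point of the support, and use $|\nabla^2U_t|\le Ct^2$. This proves (13).

**Step 7: averaging along the axis.** Let $\Omega_N$ be the event that (13) holds with $C=N$ and that $\nu(B(v,N))\ge1$ for all $v\in L$. These events are translation invariant. By Step 6 and (U3), they increase to an event of probability one.

For a function $X(\nu,v)$ with $v\in L$, define
$$\langle X\rangle=\mathbb E\Big[1_{\Omega_N}\int_{L\cap B_N}\frac{X(\nu,v)}{\nu(B(v,N))}\,dv\Big].$$
This is integration against a finite measure. Apply (8) to
$$G(\nu,y)=1_{\Omega_N}\int_{L\cap B_N}\frac{\vartheta_t(v-y)}{\nu(B(v,N))}\,dv.$$
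This is allowed because $|\vartheta_t|*\nu$ is bounded. The left side of (8) is $\langle U_t\rangle$. For the right side, a change of variables gives
$$G(\nu-y,-y)=1_{\Omega_N}\int_L\frac{1\{|v-y|<N\}\,\vartheta_t(v)}{\nu(B(v,N))}\,dv.$$
Integration in $y$ cancels the denominator. Therefore, by (U4),
$$\langle U_t\rangle=\mathbb E\big[1_{\Omega_N}\Phi_V(tx_0)\big]\le\mathbb E\big[1_{\Omega_N}\kappa(V)\big].$$

Letting $t\to0$ in the equality and using (13) gives $\langle c\rangle=\mathbb E[1_{\Omega_N}\kappa(V)]$. Hence $\langle(U_t-c)/t^2\rangle\le0$ for all $t$. By (12), (13) and dominated convergence, $\langle\rho\rangle\le0$.

So $\rho=0$ almost surely on $\Omega_N\cap\{\operatorname{dist}(0,L)<N\}$. Letting $N\to\infty$ gives $\rho=0$ almost surely. Then $x_0\in V$ and $\operatorname{supp}\nu\subset V$, and (U5) completes the proof. ∎

## C PROOFS

### C.1 Theorem 3.3

**(a) implies (b).** By (3), $\|M_A^{1/2}r_A\|\le\|f\|$. So (4) gives $\limsup_A\|M_A^{1/2}g\|<\infty$ for $g=f/(1+q)$. Since $q$ is bounded, $g$ ranges over all of $L^2(P)$. The uniform boundedness principle and Lemma A.2(i) give (F). Take $f=1$.

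**(b) implies (c).** Let $f_\infty$ be the limit of the networks, and put $g=f-f_\infty$. By (3), $r_A\to g$ and $M_Ar_A\to f_\infty$. Since $M_A$ is bounded, $M_Ag\to f_\infty$.

Fix any $\chi$. Regular variation gives $M_A^\chi g\to f_\infty$, so $D_Ag\to f_\infty$ by Lemma A.2(ii). It follows that $g\ne0$ a.e. and
$$D_A\to q:=f_\infty/g\quad\text{in probability}.$$
The function $q$ is bounded and nonzero a.e. The positive operators $M_A^\chi$ converge strongly to multiplication by $q$, so $q$ is an intensity. If $f_\infty$ has the form given in (a), this is the intensity in (a).

For each $t>0$,
$$\psi_t*\nu_{A,x}(0)=t^{s-m}\frac{\beta_{tA}}{\beta_A}D_{tA}(x)\to q(x)\quad\text{in probability}.$$
Let $(\nu,c)$ be any limit in law of $(\nu_{A,x},q(x))$ with $x\sim P$. Almost surely, $W_t(0)=c>0$ for all $t$; continuity in $t$ extends this from rational $t$. By Lemma A.3, $\nu$ is a unimodular element of $\mathcal M_s$. It is nonzero, so $0\le s\le m$.

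If $s=0$, then $\nu$ is finite. Letting $t\to0$ and $t\to\infty$ gives
$$\psi(0)\,\nu(\mathbb R^m)=c=\psi(0)\,\nu(\{0\}).$$
Thus $\nu=c\,\kappa(\{0\})^{-1}\delta_0$.

Suppose that $s>0$. By unimodularity, $W_t(y)$ is independent of $t$ for $\nu$-a.e. $y$. Also,
$$|W_t(y)-W_t(0)|\le C\|\psi(\cdot+ty)-\psi\|_{\mathcal W}\to0\qquad(t\to0).$$
By continuity, $W_t=c$ on $\operatorname{supp}\nu$ for all $t$. Lemma A.4 gives the same identity for $U_t$. By Theorem B.1, $s$ is an integer and $\nu=c\,\kappa(V)^{-1}H_V$ for some $s$-plane $V$.

The distance in Definition 3.2 is a continuous function of the pair $(\nu_{A,x},q(x))$. It vanishes almost surely under every limit law, so it tends to zero in probability.

**(c) implies (a).** Enlarge $C_0$ so that $\mathcal M$ contains all the measures $q(x)\kappa(V)^{-1}H_V$. For each $\chi$, the map $\nu\mapsto\psi*\nu(0)$ is uniformly continuous on $\mathcal M$. Lemma A.1 then gives $D_A\to q$ in probability. By Lemma A.2(ii), $M_A^\chi\to q$ strongly.

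To remove the smoothing, take $\chi_+$ supported in $(1,1+\varepsilon)$ and $\chi_-$ supported in $(1-\varepsilon,1)$. Monotonicity of $K_A$ gives
$$(1-\varepsilon)^mM_A^{\chi_-}\le M_A\le(1+\varepsilon)^mM_A^{\chi_+}.$$
The operators $N_A=(1+\varepsilon)^mM_A^{\chi_+}-M_A$ are thus positive, and $\limsup_A\langle N_Ah,h\rangle\le C\varepsilon\|h\|^2$. They are uniformly bounded for each $\varepsilon$, and $\|N_Ah\|^2\le\|N_A\|\langle N_Ah,h\rangle$. The bound on $\|N_A\|$ is independent of $\varepsilon\le1/2$, because $M_A^{\chi_+}\le K_{2A}/\beta_A$.

Letting $\varepsilon\to0$ shows that $M_A\to q$ strongly. Hence $r_A\to f/(1+q)$, and (3) and (4) give (a) with the same intensity. ∎

### C.2 Theorem 3.4

In this subsection, $M_A$, $M_A^\chi$, $D_A$ and $\nu_{A,x}$ are formed with the reference schedule $A^{m-s}$. Then (F) holds with $C_0=2^sC_1$. Fix $\chi$. Constants may depend on $m,s,C_1,\bar\beta$ and $\sigma$.

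**Lemma C.1 (Gap).** There is $c_*>0$ such that, for every $g$ with $\|g\|=1$ and every finite-dimensional subspace $\mathcal F\subset L^2(P)$,
$$\limsup_{A\to\infty}\operatorname{dist}(M_Ag,\mathcal F)\ge c_*.$$

*Proof.* Suppose that the upper limit is less than $\eta\le1$, and fix $t>0$. We have $M_A^\chi=\int\chi(\lambda)M_{\lambda A}\,d\lambda$. By Lemma A.2(ii), we can write
$$D_{tA}\,g=h_A+e_A,$$
where $h_A$ is bounded in $\mathcal F$ and $\limsup_A\|e_A\|\le\eta$.

Put $x'=x+y/A$. Then $\psi_t*\nu_{A,x}(y)=D_{tA}(x')$, and
$$g(x)\big(D_{tA}(x')-D_{tA}(x)\big)=\big(g(x)-g(x')\big)D_{tA}(x')+h_A(x')-h_A(x)+e_A(x')-e_A(x).$$
Square this identity and integrate against $e^{-|y|^2}d\nu_{A,x}(y)\,dP(x)$. The convergence (7) is uniform on bounded subsets of $\mathcal F$. Hence every limit law from Lemma A.3 satisfies
$$\mathbb E\int|W_t(y)-W_t(0)|^2e^{-|y|^2}d\nu(y)\le C\eta^2\qquad(t>0).\tag{14}$$
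Its realizations also satisfy the closed condition
$$\nu\big(\overline{B(y,r)}\big)\ge C_1^{-1}r^s\qquad(y\in\operatorname{supp}\nu\cup\{0\},\ r>0).\tag{15}$$

If the lemma fails, we may let $\eta\to0$, allowing $P,g,\mathcal F$ to vary with $C_1$ fixed. A further limit in law is a unimodular $\nu\in\mathcal M_s$ satisfying (15). By (14), each $W_t$ is constant on its support. By Lemma A.4, each $U_t$ takes a constant value $c_t$ there.

We claim that $\inf_tc_t>0$. Choose a Schwartz function $\zeta\ge0$ with $\zeta(0)>0$ such that $\vartheta-\zeta$ is positive definite. Since $\hat\varphi$ is positive near $0$, we may take a small multiple of the square of a real even Schwartz function with sufficiently small spectrum.

With $u(x)=(1-|x|/R)_+$, we have
$$0\le\iint(\vartheta-\zeta)(x-y)\,u(x)u(y)\,d\nu(x)\,d\nu(y)=\int u^2\,(c_1-\zeta*\nu)\,d\nu+o(R^s).$$
The error estimate uses $|u(x)-u(y)|\le\min(1,|x-y|/R)$ and (U3). By (15), $\int u^2d\nu\ge c'R^s$, and $\zeta*\nu\ge c'$ on the support, for a constant $c'>0$. Hence $c_1\ge c'$. Applying this to $\nu^t$ gives $c_t\ge c'$.

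Theorem B.1 now says that $s$ is an integer, a contradiction. ∎

**Lemma C.2 (Approximation).** For each $\varepsilon>0$ there is $C_\varepsilon$ with the following property. For every finite-dimensional $\mathcal F\subset L^2(P)$ and all sufficiently large $A$,
$$|\langle e,h\rangle|\le\big(\varepsilon\|e\|+C_\varepsilon\|M_A^{1/2}e\|\big)\|h\|\qquad(e\in L^2(P),\ h\in\mathcal F).$$

*Proof.* Take a real Schwartz function $\zeta$ with integral one and spectrum in $[-1/T,1/T]^m$. Choose $K$ with $\int_{|z|\ge K}|\zeta|\le\varepsilon/2$.

For $z$ within distance $K/A$ of $\operatorname{supp}P$, let $\bar h(z)$ be the $P$-average of $h$ over $B(z,2K/A)$. Put $\bar h=0$ elsewhere. Jensen's inequality and Ahlfors regularity give
$$\|\bar h\|^2_{L^2(dz)}\le C(K/A)^{m-s}\|h\|^2.$$
Define $E_Ah=A^m\zeta(A\,\cdot)*\bar h$. Its spectrum lies in the cube $|\xi|_\infty\le A/T$. By Plancherel's theorem and (2),
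$$|\langle e,E_Ah\rangle|\le\langle K_Ae,e\rangle^{1/2}\,\|E_Ah\|_{L^2(dx)}\le C_\varepsilon\|M_A^{1/2}e\|\,\|h\|.$$
In particular, the operators $E_A$ are uniformly bounded on $L^2(P)$.

For continuous compactly supported $h$, the choice of $K$ gives $|E_Ah-h|\le\frac\varepsilon2|h|+o(1)$ uniformly on $\operatorname{supp}P$. By density, $\limsup_A\|E_Ah-h\|\le\frac\varepsilon2\|h\|$ for every $h\in L^2(P)$. Compactness of the unit sphere of $\mathcal F$ gives $\|E_Ah-h\|\le\varepsilon\|h\|$ on $\mathcal F$ for large $A$. Combine the two estimates. ∎

*Proof of Theorem 3.4.* Put $b_A=\beta_A/A^{m-s}\le\bar\beta$ and $u_A=(b_A+M_A)^{-1}f$. Then $\gamma_A^*=A^{s-m}R_P[u_A]$. By (2), $S_A^*f\ne0$ for large $A$, so $\gamma_A^*\ne0$.

Suppose that the upper limit in the theorem is less than some $\delta\le1/2$. Then $g\ne0$, and we may assume $\|g\|=1$. For large $A$ there is $\theta_A\ne0$ with
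$$\|M_A^{1/2}(u_A-\theta_Ag)\|\le\delta\|M_A^{1/2}u_A\|\le2\delta\,|\theta_A|\,\|M_A^{1/2}g\|.$$
Define
$$e_A=(b_A+M_A)(g-u_A/\theta_A)=M_Ag+h_A,\qquad h_A=b_Ag-f/\theta_A.$$
Then $h_A$ lies in $\mathcal F=\operatorname{span}\{f,g\}$. Since $b_A$ and $M_A$ are bounded,
$$\|M_A^{1/2}e_A\|\le C\delta,\qquad\|h_A\|\le\|e_A\|+C.$$

By Lemma C.2, for large $A$,
$$\|e_A\|^2=\langle e_A,M_Ag\rangle+\langle e_A,h_A\rangle\le C\delta+\big(\varepsilon\|e_A\|+CC_\varepsilon\delta\big)\big(\|e_A\|+C\big).$$
Choose first $\varepsilon$ and then $\delta$ small, depending only on the permitted constants. The inequality then forces
$$\operatorname{dist}(M_Ag,\mathcal F)\le\|e_A\|\le c_*/2$$
for all large $A$. This contradicts Lemma C.1, so the theorem holds with $c=\delta$. ∎
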